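\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cost}{\mathcal{C}}

\title{The Limit of Reflow: Convergence Without Straightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{reflow}, the standard procedure for straightening a generative flow: interpolate a coupling affinely, integrate the conditional velocity, and repeat with the resulting coupling. We ask \emph{whether this iteration converges and whether its limit is straight}. We prove that each step increases every intermediate marginal in convex order. Hence the probability paths converge, for all marginals with finite second moments and every initial coupling. The couplings themselves converge whenever the target is discrete, as it is for any data set. We then show that the limit need not be straight, which answers a question of Chambolle and Hertrich. With a standard Gaussian source in $\R^3$, reflow can produce transport maps that oscillate forever while their couplings converge to nearly the independent one. The same construction shows that the known $O(1/K)$ straightening rate is optimal and that the last iterate obeys no rate at all.
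\end{abstract}

\section{Introduction}
Flow-based generative models join a source $\mu_0$ to a target $\mu_1$ by a process $(X_t)_{t\in[0,1]}$, learn its conditional velocity $v_t(x)=\E[\dot X_t\mid X_t=x]$, and sample by integrating that field~\cite{ABV,Lipman,LGL}. When the trajectories are affine in time, one evaluation of the field gives an exact sample. Tsimpos and Marzouk~\cite{TM} characterized this situation through the Reynolds tensor $\Pi_t$, the conditional covariance of $\dot X_t$. For the affine process $X_t=(1-t)X_0+tX_1$ they showed that straightness forces $\Pi_t=0$, so the endpoints must be coupled deterministically. Other processes with independent endpoints succeed for Gaussian marginals but meet obstructions for separated modes~\cite{TSM}.

The usual way to search for a suitable coupling is \emph{reflow}, introduced by Liu, Gong and Liu~\cite{LGL}. It replaces $(X_0,X_1)$ by the endpoints of the induced flow and iterates. They proved that the integrated Reynolds stress is summable along the iteration. This is often read as saying that reflow turns any flow into a straight one, but summability does not provide a limit or describe one.
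\begin{tcolorbox}[colback=white,colframe=black]
\emph{Does reflow converge, and is its limit straight?}
\end{tcolorbox}
For some targets the first rectification already gives a straight coupling~\cite{Bansal,Pham}, and for others it does not~\cite{Pham}. Fixed points need not be optimal transport plans~\cite{HCD}. The closest work is that of Chambolle and Hertrich~\cite{CH}. They prove that limit points are straight if every step is combined with minibatch optimal transport. For reflow itself, they observe that a limit of straight couplings need not be straight, and they leave open whether straightness can be lost along an actual reflow sequence~\cite[Section 2.2]{CH}. We know of no earlier general convergence theorem for the unmodified iteration.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A monotonicity principle.} Each step increases the marginal at every time in convex order (Theorem~\ref{thm:order}).
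\item \emph{Convergence.} The whole sequence of probability paths always converges. So does the whole sequence of couplings if the target is discrete (Theorem~\ref{thm:conv}).
\item \emph{A limit that is not straight.} With a Gaussian source and a unique flow at every step, the limit can be arbitrarily close to the independent coupling (Theorem~\ref{thm:mix}).
\item \emph{Sharp rates.} Up to a constant factor, summability is the only general upper bound on the straightness defects of the iterates (Theorem~\ref{thm:rate}).
\end{enumerate}

\paragraph{Scope and implications.} All results concern exact velocity fields. The first two need no regularity and cover the usual setting of Gaussian noise paired independently with a data set. The last two use designed initial couplings. They show that a stronger guarantee must restrict the starting point or the target, or must change the algorithm.

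\section{Main results}
\subsection{Preliminaries}
Let $\mu_0,\mu_1$ be probability measures on $\R^d$ with finite second moments. Given a coupling $\gamma$, take $(X_0,X_1)\sim\gamma$ and $X_t=(1-t)X_0+tX_1$. Write $\rho_t$ for the law of $X_t$, and $v_t(x)$ and $\Pi_t(x)$ for the mean and covariance of $X_1-X_0$ given $X_t=x$.

A \emph{rectification} of $\gamma$ is a process $Z$ with absolutely continuous paths such that
\[
Z_t\sim\rho_t\ \text{ for all }t,\qquad \dot Z_t=v_t(Z_t)\ \text{ for almost every }t .
\]
One always exists, by the superposition principle~\cite[Theorem 8.2.1]{AGS}. This is the definition used in~\cite{CH}, and it gives the usual flow whenever the ODE is uniquely solvable. Set
\[
\Cost(\gamma)=\E|X_1-X_0|^2,\quad
V(\gamma)=\int_0^1\E\operatorname{Tr}\Pi_t(X_t)\,dt,\quad
S(Z)=\int_0^1\E|\dot Z_t-(Z_1-Z_0)|^2\,dt .
\]
Thus $V(\gamma)$ is the least value of the flow matching loss. The coupling is \emph{straight} if $V(\gamma)=0$.

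A \emph{reflow sequence} starts from any coupling $\gamma_0$ and sets $\gamma_{k+1}=\operatorname{Law}(Z^k_0,Z^k_1)$, where $Z^k$ is a rectification of $\gamma_k$. We write $\rho^k_t,\Cost_k,V_k,S_k$ for the associated quantities. Expanding squares gives the identity of~\cite{LGL},
\begin{equation}\label{eq:liu}
\Cost_k-\Cost_{k+1}=V_k+S_k,\qquad\text{so that}\qquad \min_{k<K}\,(V_k+S_k)\le \Cost_0/K .
\end{equation}
It also gives
\begin{equation}\label{eq:moment}
\E|X_t|^2=(1-t)\,\E|X_0|^2+t\,\E|X_1|^2-t(1-t)\,\Cost(\gamma).
\end{equation}
If $S_k=0$, then $\rho^{k+1}_t=\rho^k_t$, and these identities force $V_k=0$. So a coupling with $V>0$ has no straight-line rectification. We call a measure \emph{discrete} if it is carried by a finite or countable set.

\subsection{Monotonicity and convergence}
It is known that reflow decreases $\E\,g(X_1-X_0)$ for convex $g$~\cite{LGL}. That controls the displacements but not where they occur. The following Eulerian statement controls the positions.

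\begin{theorem}\label{thm:order}
Let $Z$ be any rectification of $\gamma$. For every $t\in[0,1]$ and every convex $g:\R^d\to\R$,
\[
\E\,g\big((1-t)X_0+tX_1\big)\le \E\,g\big((1-t)Z_0+tZ_1\big).
\]
\end{theorem}

All proofs are in Appendix~\ref{app}. The idea here is that a point of a curve is, in a limiting sense, an average of a point on its chord and of points on its tangent lines. Along a rectification, the points on the tangent lines are distributed as conditional expectations of $X_t$. They are therefore less spread out than $X_t$, and the chord must compensate.

\begin{theorem}\label{thm:conv}
Every reflow sequence has the following properties.
\begin{enumerate}
\item There are probability measures $\rho^\infty_t$ such that, for all $t\in[0,1]$,
\[
W_2^2(\rho^k_t,\rho^\infty_t)\le t(1-t)\sum_{j\ge k}(V_j+S_j)\longrightarrow0 .
\]
\item If $\mu_1$ is discrete, then $\gamma_k$ converges in $W_2$ to a coupling $\gamma_\infty$.
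\item If also $\mu_0$ has a density, then $\gamma_\infty$ is straight if and only if it is induced by a map. In that case $\gamma_k\to\gamma_\infty$ in total variation.
\end{enumerate}
\end{theorem}

Part 2 combines part 1 with the fact, due to Zhang and Zheng~\cite{ZZ}, that the probability path determines the coupling when one marginal is discrete.

\subsection{A limit that is not straight}
Since $V_k\to0$, one might expect the limit in part 3 always to be a map. This can fail badly.

\begin{theorem}\label{thm:mix}
Let $\mu_0=\mathcal N(0,I_3)$ and $\varepsilon>0$. There are a discrete target $\mu_1$ with $\int e^{|y|^2}d\mu_1<\infty$ and a reflow sequence such that:
\begin{enumerate}
\item every $\gamma_k$ is induced by a map $T_k$, and its rectification is unique in law;
\item $\mu_0(T_{2k}\ne T_{2k+2})\ge\frac12-\varepsilon$ for all $k\ge0$;
\item the limit satisfies $\|\gamma_\infty-\mu_0\otimes\mu_1\|_{\rm TV}\le\varepsilon$ and $V(\gamma_\infty)\ge\frac1{10}$.
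\end{enumerate}
\end{theorem}

The same holds in every dimension $d\ge3$, by giving the target zero extra coordinates. Almost all of the target sits on two points. The small remainder is arranged to shear the partition of the source between these two points, on a finer scale at every second step. Mixing through ever finer scales is the mechanism of Depauw's example for the transport equation~\cite{Depauw}. The difficulty here is that the velocity fields cannot be chosen: reflow must generate all of them from one initial map.

The failure is visible to any model of bounded regularity. For a field that is $L$-Lipschitz in space, the square root of the flow matching loss is $(L+2)$-Lipschitz in the coupling with respect to $W_2$. So for each fixed $L$, the best loss of such fields on $\gamma_k$ has lower limit at least $1/10$, although the unrestricted minimum tends to zero.

\subsection{Rates of straightening}
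\begin{theorem}\label{thm:rate}
There is a constant $c>0$ with the following property. Let $\alpha_k\ge0$ satisfy $\sum_{k\ge0}\alpha_k\le1$. Then there is a reflow sequence with source $\mathcal N(0,I_3)$, a discrete target, unique rectifications and $\Cost_0\le10$, such that
\[
V_k\ge c\,\alpha_k\quad\text{and}\quad S_k\ge c\,\alpha_k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Taking $\alpha_k=1/K$ for $k<K$ shows that the rate in~\eqref{eq:liu} is optimal. Taking $\alpha_K=1$ shows that the $K$th flow can be curved by a fixed amount, however large $K$ is. Taking all $\alpha_k>0$ gives a sequence that never becomes straight.

\section{Discussion}
Reflow has a monotone quantity at every intermediate time, and this makes its probability paths converge. Straightness is less robust. The iterates can keep their Reynolds stress small by interleaving different velocities on ever finer scales, and the stress then reappears in the limit.

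\paragraph{Limitations.} We do not model estimation or discretization error. For targets that are not discrete, we prove convergence of the paths only. The examples do not start from the independent coupling, and the target in Theorem~\ref{thm:mix} has infinitely many atoms.

\paragraph{Open directions.}
\begin{itemize}
\item \emph{Independent initialization.} For a Gaussian source paired independently with a finite data set, is the limit given by Theorem~\ref{thm:conv} a map?
\item \emph{Continuous targets.} Different couplings can share a probability path~\cite{ZZ}. Can two of them be limit points of one reflow sequence?
\item \emph{The plane.} Our mixing uses two horizontal directions and one vertical direction. Is there an example with $d=2$?
\end{itemize}

\paragraph{Outlook.} A vanishing stress guarantees a straight limit only together with some control of small scales. The minibatch step of~\cite{CH} provides such control, and Theorem~\ref{thm:mix} shows that it cannot simply be omitted from their result.

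\appendix
\section{Proofs}\label{app}
\subsection{Notation}
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$.

Suppose that $\mu_0$ has a density and $\mu_1$ is discrete. We call the atoms of $\mu_1$ \emph{labels}. A coupling is then a family of densities $f_y$, one for each label $y$, whose sum is the density of $\mu_0$. Put $s=t/(1-t)$ and $Y_s=Z_t/(1-t)$. Note that $X_t/(1-t)=X_0+sX_1$ and $X_t+(1-t)\dot X_t=X_1$. Hence $Y_s$ has density $\sum_yf_y(x-sy)$, and
\begin{equation}\label{eq:streams}
\frac{dY_s}{ds}=\frac{\sum_y y\,f_y(Y_s-sy)}{\sum_y f_y(Y_s-sy)},\qquad Z_0=Y_0,\qquad Z_1=\lim_{s\to\infty}\frac{Y_s}{s}.
\end{equation}
We call the translating density $f_y(\cdot-sy)$ a \emph{stream} and a path of $Y$ a \emph{particle}. Streams pass through one another unchanged. A particle moves with the mean velocity of the streams at its position, and its asymptotic velocity is the new label of its starting point. Particles stay in the space-time support of the streams, so they cannot pass between groups of streams that are at positive distance. Statements about particles are meant almost surely.

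The same change of variables gives
\begin{equation}\label{eq:V}
V(\gamma)=\int_0^\infty\!\!\int\frac{\sum_{y,y'}|y-y'|^2f_y(x-sy)f_{y'}(x-sy')}{2\sum_yf_y(x-sy)}\,dx\,ds .
\end{equation}
The integrand equals $\min_m\sum_y|y-m|^2f_y(x-sy)$. Keeping only the labels $0$ and $e$, for a unit vector $e$, we get
\begin{equation}\label{eq:overlap}
V(\gamma)\ge\frac12\int_0^1\!\!\int\min\{f_0(x),f_e(x-se)\}\,dx\,ds .
\end{equation}

\subsection{Monotonicity and convergence}
\begin{proof}[Proof of Theorem~\ref{thm:order}]
By monotone approximation we may assume that $g$ is Lipschitz. Both sides are then continuous in $t$. So we may also assume that $t\in(0,1)$ is a Lebesgue point of the $L^1$-valued function $r\mapsto\dot Z_r$, which gives
\begin{equation}\label{eq:leb}
\E|Z_{t-h}+Z_{t+h}-2Z_t|=o(h)\qquad\text{as }h\downarrow0 .
\end{equation}
Let $P_r=Z_r+(t-r)\dot Z_r$. For almost every $r$, it has the law of
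\[
X_r+(t-r)v_r(X_r)=\E[X_t\mid X_r].
\]
Therefore $\E\,g(P_r)\le\E\,g(X_t)$.

Next, $\frac{d}{dr}\frac{Z_r}{t-r}=\frac{P_r}{(t-r)^2}$. Integrate this over $I_h=[0,t-h]\cup[t+h,1]$. With $\bar Z=(1-t)Z_0+tZ_1$, the result is
\[
\frac2h\cdot\frac{Z_{t-h}+Z_{t+h}}2=\frac{\bar Z}{t(1-t)}+\int_{I_h}\frac{P_r}{(t-r)^2}\,dr .
\]
The weights on the right are positive and add up to $2/h$. Jensen's inequality gives
\[
\frac2h\,\E\,g\Big(\frac{Z_{t-h}+Z_{t+h}}2\Big)\le\frac{\E\,g(\bar Z)}{t(1-t)}+\Big(\frac2h-\frac1{t(1-t)}\Big)\E\,g(X_t).
\]
Since $Z_t$ and $X_t$ have the same law,
\[
\frac{\E\,g(\bar Z)-\E\,g(X_t)}{t(1-t)}\ge-\frac{\operatorname{Lip}(g)}h\,\E|Z_{t-h}+Z_{t+h}-2Z_t| .
\]
Let $h\downarrow0$ and use~\eqref{eq:leb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Part 1.} Strassen's theorem~\cite{Strassen} says that two measures in convex order have a martingale coupling. For $k\le l$, Theorem~\ref{thm:order} and~\eqref{eq:moment} therefore give
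\[
W_2^2(\rho^k_t,\rho^l_t)\le\int|x|^2d\rho^l_t-\int|x|^2d\rho^k_t=t(1-t)(\Cost_k-\Cost_l).
\]
By~\eqref{eq:liu} the sequence is Cauchy. Let $l\to\infty$.

\emph{Part 2.} The set of couplings is compact in $W_2$, and by part 1 every limit point has the path $\rho^\infty$. It remains to see that the path determines the coupling. This is~\cite[Theorem 2(i)]{ZZ}, and we include a proof. The path determines
\[
\E\,e^{i\xi\cdot(X_0+sX_1)}=\sum_ye^{is\xi\cdot y}\,\E[e^{i\xi\cdot X_0};X_1=y]\qquad(s\ge0).
\]
For almost every $\xi$ the frequencies $\xi\cdot y$ are distinct. Multiply by $e^{-is\xi\cdot y}$, average over $s\in[0,n]$ and let $n\to\infty$. This recovers each coefficient, and hence the coupling.

\emph{Part 3.} If $\gamma_\infty$ is not induced by a map, two of its densities $f_y$ overlap. Translation is continuous in $L^1$, so the two streams overlap for small $s$. Then $V(\gamma_\infty)>0$ by~\eqref{eq:V}.

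Suppose instead that $\gamma_\infty$ is induced by $T$. Weak convergence with fixed marginals implies convergence on measurable rectangles. So $\gamma_k(T^{-1}(y)\times\{y\})\to\mu_1(\{y\})$ for every $y$, and the mass that $\gamma_k$ gives to the graph of $T$ tends to one. This is convergence in total variation. Fatou's lemma in~\eqref{eq:V}, along a subsequence, gives $V(\gamma_\infty)\le\lim V_k=0$.
\end{proof}

\subsection{A delayed shift in the plane}
We build a labelling of the plane that waits for a prescribed number of reflow steps and then shifts the labels near the origin by a prescribed small amount. The source is $\mathcal N(0,I_2)$, the coordinates are $(x,z)$, and $e$ is the upward unit vector. Time means the variable $s$. The basic tool is the familiar fact that one-dimensional flows preserve quantiles.

\begin{lemma}[Sorting]\label{lem:sort}
Consider finitely many streams with bounded densities and with labels on a line $y_0+\R u$. Suppose that no particle enters or leaves this group after time $s_0$. Then, in the frame moving with velocity $y_0$, each of its particles stays on a line parallel to $u$ and keeps its quantile on that line. Its path is a function of its position at time $s_0$. On each line, the new labels are the old ones rearranged increasingly along $u$.
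\end{lemma}
\begin{proof}
Relative velocities are parallel to $u$, so we may condition on the line. Let $F(s,r)$ be the mass behind the point $r$ at time $s$. This function is Lipschitz, and $\partial_sF+b\,\partial_rF=0$ almost everywhere, where $b$ is the velocity along the line. Particles have absolutely continuous marginals, so the chain rule applies along them at almost every time. Hence $F$ is constant along particles, and the position at time $s$ is the corresponding quantile. After division by $s$, these quantiles converge almost everywhere to those of the labels.
\end{proof}

\paragraph{Layout.} Fix $R\ge1$. Constants $C$ depend only on $R$. Call the label $0$ \emph{ground}, the label $e$ \emph{sky}, and all labels in $[0,1]e$ \emph{vertical}. A \emph{column} is a vertical line. It is \emph{sorted} if its vertical labels are nondecreasing in $z$. In a sorted column, different vertical streams are at positive distance for $s>0$. The \emph{default} column is ground below height $R$ and sky above.

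The parameters are a delay $m\ge0$, a Lipschitz profile $\chi:\R\to[0,1]$ supported in $[-R,R]$, and numbers
\[
L\ge5R,\qquad U\ge L+4R,\qquad M\ge10R .
\]
A last parameter $h>0$ is taken sufficiently small in terms of all of these. Set
\[
H_i=\tfrac12Mi(i+1),\quad N=10H_{m+1},\quad a_i=-L-iNU,\quad \omega_i=\frac{(i+1)M}N,\quad \tau=\frac{L+4R}U .
\]
Note that $\tau\le1$, and that $\omega_i\le\frac1{10}$ for $i\le m$.

For $0\le i\le m$, \emph{tower $i$} is the strip $a_i-1<x<a_i$. Its \emph{block} $|z-H_i|<2R$ has label $\omega_ie$, with ground below and sky above. There is one more label, the horizontal vector $(U,0)$, whose stream we call the \emph{token}. It will occupy in turn thin sets
\[
P_i=\{a_i-\ell_i(z)<x<a_i\}
\]
inside the blocks. Define $\ell_0$ by $\Phi(a_0)-\Phi(a_0-\ell_0(z))=h\chi(z)$. Given $P_{i-1}$, define $P_i$ as follows. On each line of direction $(U,-\omega_{i-1})$, it is the segment that ends on $x=a_i$ and has the same Gaussian mass as the part of $P_{i-1}$ on that line.

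This gives sets of the stated form, with $\ell_i$ supported in $[H_i-R,H_i+R]$ and of Lipschitz norm $O(h)$ as $h\to0$. Indeed, such a line descends by $N\omega_{i-1}=H_i-H_{i-1}$ between $a_i$ and $a_{i-1}$. A graph over a vertical line with Lipschitz norm $O(h)$ remains one, with the same zero set, when its thickness is measured in another fixed transversal direction. Finally, segment length and segment mass determine each other smoothly, because the Gaussian density is smooth and positive. In particular, $P_{i-1}$ meets each line of direction $(U,-\omega_{i-1})$ in a segment ending on $x=a_{i-1}$.

\paragraph{States.} A \emph{core} is a rectangle $I\times[-R,R]$, with $[-R,R]\subset I\subset[-3R,3R]$, filled with any arrangement of ground and sky. A labelling is in \emph{state $i$} if:
\begin{itemize}
\item the token label occupies exactly $P_i$, and all labels to the left of tower $i$ are vertical;
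\item towers $0,\dots,i$ are otherwise as described;
\item all remaining columns are default, apart from a core.
\end{itemize}
A labelling is \emph{spent} if the token label occupies exactly $\{1-\Phi(x)<h\chi(z)\}$, all labels in $x<-L$ are vertical, and the rest is default apart from a core. We take $h$ so small that a spent token lies in $x>L$. None of the smallness conditions on $h$ will depend on the contents of the core.

The next two lemmas hold for every rectification. Lemma~\ref{lem:unique} then shows that there is only one, and that the new coupling is again a map.

\begin{lemma}[Waiting]\label{lem:wait}
One reflow step takes state $i\ge1$ to state $i-1$, and takes a spent labelling to a spent labelling. In both cases it sorts the columns of the core as in Lemma~\ref{lem:sort}. In the first case, the token is in $x>-L$ only at times $s\ge N$, and only at heights in $[M-R,H_m+R]$.
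\end{lemma}
\begin{proof}
Consider state $i\ge1$. The token stays at heights within $R$ of $H_i$. It crosses tower $l<i$ at times within $1/U$ of $(i-l)N$, and its front reaches $-L$ at time $iN$.

We claim that from time $N/2$ on, the token and block $i-1$ are at positive distance from all other streams. In $x>a_i$, the sky is above height $s-R$. This is above the top $H_i+R$ of the token and above the top $H_{i-1}+2R+\omega_{i-1}s$ of the block. The ground in $x>a_i$ is below $\max(R,H_{i-1}-2R)$, whereas the token and the block are above $H_{i-1}+3R$. For $l\le i-2$, the centre of block $l$ at time $(i-l)N$ is lower than $H_i$ by
\[
H_i-H_l-(i-l)N\omega_l=\tfrac12M(i-l)(i-l-1)\ge10R .
\]
So the token misses that block, and the claim follows.

Until time $N/2$, the particles of block $i-1$ move rigidly and remain ahead of the token. Apply Lemma~\ref{lem:sort} from that time, with $u=(U,-\omega_{i-1})$. On each line, the token label goes to the foremost part of the block having the token's mass. By construction this is $P_{i-1}$. The rest of the block keeps its label. All of the token's mass is now accounted for, so every other particle gets a vertical label. Particles that start in $x>a_{i-1}-1$ outside block $i-1$ never meet the token, and Lemma~\ref{lem:sort} sorts their columns.

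In a spent labelling, the region $\{x>L,\ z<R\}$ exchanges no particles with the rest and is already sorted along horizontal lines. Everything else moves vertically. Apply Lemma~\ref{lem:sort} to each part.
\end{proof}

\begin{lemma}[Shifting]\label{lem:shift}
Let $T$ be a labelling in state $0$ whose core is sorted and has $I\subset[-2R,2R]$. After one step the labelling is spent, and $I$ has grown by at most $Ch$. On the event $A=\{Z_0\in[-R,R]^2\}$, write $Z_0=(x_0,z_0)$ and define
\[
\Psi=(x',z')=Y_\tau-\tau Z_1 .
\]
Then:
\begin{enumerate}
\item $Z_1=T(\Psi)$ on $A$, and $\Prob(A,\ \Psi\in\cdot\,)\le\mu_0$;
\item $|z'-z_0|\le\tau$, and $\Psi=Z_0$ if $\chi=0$ on $[z_0,z_0+\tau]$;
\item if $A'\subset A$ is the event that $\chi=1$ on $[z_0,z_0+\tau]$, then
\[
\E\big[\,|\Phi(x')-\Phi(x_0)-h|\,;\,A'\big]\le C\tau h .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In $x>-L$, each column is ground below a height $g(x)\in[-R,R]$ and sky above it, and $g=R$ outside $I$. The vertical streams have total density $\beta=\kappa\,\varphi(x)\varphi(z)$, where
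\[
\kappa=\begin{cases}1,&z<g(x),\\ 0,&g(x)<z<g(x)+s,\\ \varphi(z-s)/\varphi(z),&z>g(x)+s.\end{cases}
\]
Put $\xi=\Phi(x)$ and $\theta=\Phi(a_0)-\Phi(x-Us)$. The token is the set $\{0<\theta<h\chi(z)\}$, where it has density $q=\varphi(x-Us)\varphi(z)$. Along a particle, $\theta$ is nondecreasing and the vertical speed lies in $[0,1]$. Outside the token, $x$ is constant. Inside it, \eqref{eq:streams} gives $dx/ds=Uq/(q+\beta)$, so
\begin{equation}\label{eq:depth}
\frac{d\xi}{ds}=\frac{\varphi(x)\,Uq}{q+\beta},\qquad
\frac{d\theta}{ds}=\frac{\varphi(x-Us)\,U\beta}{q+\beta}=\kappa\,\frac{d\xi}{ds}.
\end{equation}

Outside the core, the token sees only ground, so $\kappa=1$. There it can carry a particle over a $\xi$-distance of at most $h$. This has two consequences. First, a particle starting in $x>-L$, more than $Ch$ to the left of $I$, is released before it reaches the core and keeps its label. Second, the token lies in $3R\le x\le4R$ at time $\tau$, and $h<\Phi(3R)-\Phi(2R)$. So every particle starting in $-L<x\le2R$ is out of the token by time $\tau$. It is then in the ground or sky stream of a sorted column, and it keeps that velocity forever.

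Particles starting in $x>-L$ with $|z_0|>R$ never meet the token and keep their labels. From time $\tau$ on, apply Lemma~\ref{lem:sort} horizontally in $\{x>2R,\ z<R\}$. The token label goes to the particles in $\{1-\Phi(x)<h\chi(z)\}$, which have not yet moved, and the others there become ground. This proves the claim about the new state.

On $A$, the point $Y_\tau$ lies in the stream with label $Z_1$ and in no other stream. Thus $Z_1=T(\Psi)$. At such points the density of $Y_\tau$ is that of this single stream. Translating back gives $\Prob(A,\,Z_1=y,\,\Psi\in\cdot\,)\le\mu_0|_{\{T=y\}}$, and summing over $y$ proves part 1. Part 2 follows from the bounds on the vertical speed.

On $A'$, the particle passes through the token from $\theta=0$ to $\theta=h$. By~\eqref{eq:depth},
\[
|\Phi(x')-\Phi(x_0)-h|\le\int|1-\kappa|\,d\xi .
\]
The particle density in the token is $q+\beta$. So the expectation on $A'$ is at most
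\[
\int_0^\tau\!\!\iint_{x>-L}|1-\kappa|\,\varphi(x)\,Uq\,\mathbf 1_{\rm token}\,dx\,dz\,ds .
\]
For $s\le\tau$ and $|z|\le R$ we have $|1-\kappa|\le\mathbf 1_{[g(x),g(x)+\tau]}(z)+C\tau$. For each fixed $(x,z)$ we have $\int Uq\,\mathbf 1_{\rm token}\,ds\le h\varphi(z)$. Integrating in $x$ and $z$ proves part 3.
\end{proof}

For uniqueness we use Ambrosio's renormalization theorem~\cite{Amb} in the following local form. Let $G\in L^1_{\rm loc}(\R;BV_{\rm loc}(\R^2;\R^2))$ have locally bounded divergence, and write $(x,\zeta)$ for a point of $\R\times\R^2$. If a locally bounded function $w$ solves $\partial_xw+\nabla_\zeta\cdot(wG)=0$ in an open set, then so does $|w|$.

\begin{lemma}[Uniqueness]\label{lem:unique}
In Lemmas~\ref{lem:wait} and~\ref{lem:shift}, the rectification is a function of $Z_0$ and is unique in law.
\end{lemma}
\begin{proof}
A mixture of two rectifications is a rectification, so it is enough to prove the first assertion. Lemma~\ref{lem:sort} covers spent labellings. In state $i$, it covers the unsorted columns, whose vertical streams do not meet the token. In sorted columns, a particle has constant velocity while it is outside the token.

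In the coordinates $\zeta=(x-Us,z)$, the token is the fixed set
\[
P_i=\{\zeta_1<a_i,\ \psi>0\},\qquad \psi(\zeta)=\zeta_1-a_i+\ell_i(\zeta_2).
\]
Along any particle, $d\zeta_1/ds=-U\lambda$ and $0\le d\zeta_2/ds\le\lambda$ for some $\lambda(s)\in[0,1]$. Since $\operatorname{Lip}(\ell_i)\le U$, both $\zeta_1$ and $\psi$ are nonincreasing. A particle is therefore in the token during a single time interval. It remains to show that this passage is a function of its entry point in space-time.

Let $\beta$ and $j$ be the density and upward flux of the vertical streams in sorted columns. Define them for all real $s$ by translation, and set them to zero in other columns. Let $q=\varphi(\zeta_1)\varphi(\zeta_2)$. During a passage $x$ is strictly increasing, and
\[
\frac{d\zeta}{dx}=G(x,\zeta):=\frac1q\Big(-\beta,\ \frac jU\Big).
\]
A sorted column has a bounded number of interfaces, apart from those of $P_i$, which has finite perimeter. Hence $G$ is locally bounded and belongs to $L^1_{\rm loc}(\R;BV_{\rm loc})$. The identity $\partial_s\beta+\partial_zj=0$ says that $\nabla_\zeta\cdot(qG)=0$, so the divergence of $G$ is locally bounded. The horizontal flux in the token is $Uq$, so the passages have occupation density at most $q$ with respect to $dx\,d\zeta$.

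Take two submeasures of the law of the passages that have the same distribution of entry points. Let $w$ be the difference of their occupation densities, extended by zero. The entry terms cancel, and exits occur only on $\{\psi=0\}$. So $w$ solves the continuity equation for $G$ in $\R\times\{\psi>0\}$, and by renormalization so does $|w|$. Since $G\cdot\nabla\psi\le0$, the integral $\int|w|\,(\psi-\delta)_+\,d\zeta$ is nonincreasing in $x$ for every $\delta>0$. It vanishes for $x<a_i-1$. Thus $w=0$.

Suppose now that the passage is not a function of its entry point. Then there are a rational $x_*$ and open discs $D_1,D_2\subset P_i$ with disjoint closures with the following property. On a set of entry points of positive probability, the events $\zeta(x_*)\in D_1$ and $\zeta(x_*)\in D_2$ have conditional probabilities $p_1,p_2>0$. Weight these events by $\min(p_1,p_2)/p_1$ and $\min(p_1,p_2)/p_2$. This gives two submeasures with the same entry distribution. By continuity of the paths, their occupation densities differ near $x_*$, a contradiction.
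\end{proof}

\subsection{The counterexamples}
\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Write points of $\R^3$ as $(p,z)$ with $p\in\R^2$, and let $e$ be the upward unit vector. Let $\eta=\min(\varepsilon/5,1/100)$. Choose $R\ge1$ so that the cylinder $B=\{|p|\le R,\ |z|\le R\}$ has mass at least $1-\eta$. Put $\epsilon_k=2^{-k}\epsilon_0$, where $\epsilon_0\in(0,\eta)$ will be fixed in terms of $R$ and $\eta$.

\emph{Step 1: the initial map.} Let $u_k$ be the horizontal unit vector at angle $k\pi/2+\epsilon_k$. Let $n_{k+1}$ be its rotation by $\pi/2$, so that $|n_k-u_k|\le\epsilon_k$. For $k\ge1$, a \emph{row} of stage $k$ is a vertical plane $\{n_{k+1}\cdot p=b\}$ with $|b|\le R$, and we give it the coordinate $x=u_k\cdot p$. The union of these rows is \emph{corridor $k$}. Each line $\R u_k$ is separated by a positive angle from all the others. We can therefore choose $L_k\ge5R$ so that the \emph{ends} $|x|\ge L_k$ of corridor $k$ are at distance at least one from every other corridor.

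For stage $k$, use the planar layout with the following parameters:
\begin{itemize}
\item the delay is $m=2k-2$, and $L=L_k$;
\item the profile satisfies $\chi=1$ on $[-R+\epsilon_k,R-\epsilon_k]$;
\item the speed $U=U_k$ is so large that $\tau\le\epsilon_k^2$;
\item $M$ is so large that $[M-R,H_m+R]$ lies strictly above the corresponding intervals of earlier stages.
\end{itemize}
The numbers $h=h_k\le\epsilon_k$ are chosen last, in increasing order of $k$, subject to the conditions below. Define
\[
r_k(p)=(-1)^{\lfloor\Phi(n_k\cdot p)/h_k\rfloor},\qquad \sigma_k=r_1\cdots r_k,\qquad F_k(p,z)=\frac{1+\sigma_k(p)}2\,e .
\]
The sign $r_{k+1}$ is constant on each row of stage $k$. Call the row \emph{active} if this sign is $-1$.

Let $T_0=F_1$ on $B$. In each active row of each stage $k$, install the towers, with the token label $U_ku_k$ on $P_{2k-2}$. Use the default labels everywhere else, and let $\mu_1=(T_0)_\sharp\mu_0$. Token $k$ has mass at most $h_k$, and all other labels have norm at most one. Requiring $h_k\le2^{-k}e^{-U_k^2}$ gives the moment bound.

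\emph{Step 2: the stages do not interfere.} We claim by induction on $n$ that $\gamma_n$ is induced by a map $T_n$ with these properties:
\begin{itemize}
\item in its active rows, the ends of corridor $k$ are as in state $2k-2-n$ if $n\le2k-2$, and as in a spent labelling otherwise;
\item everything else is default, apart from a core cylinder $\{|p|\le R_n,\ |z|\le R\}$ of ground and sky, with $R_n\le2R$;
\item the core is sorted if $n$ is even.
\end{itemize}
Assume this at step $n$. At most one stage is in state $0$, and only if $n$ is even. No token enters the ends of another corridor. Consider a token in a state $i\ge1$ after it has left its own end. By Lemma~\ref{lem:wait}, it is strictly above the ground and any token in state $0$, and strictly below the sky. By the choice of $M$, it is at different heights from the other waiting tokens. It is therefore at positive distance from all other streams and affects none of their particles.

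What remains splits into three kinds of system. Each active row of the stage in state $0$ evolves as in Lemma~\ref{lem:shift}. The ends of the other corridors evolve, row by row, as in Lemma~\ref{lem:wait}. All other motion is vertical and is described by Lemma~\ref{lem:sort}. These lemmas and Lemma~\ref{lem:unique} give the claim at step $n+1$, and show that the rectification is unique. The core radius starts at $R$ and grows by at most $Ch_k$ when stage $k$ acts, so we require $Ch_k\le2^{-k}R$. This proves part 1.

\emph{Step 3: each stage refines the pattern.} Let
\[
\delta_k=\mu_0\big(B\cap\{T_{2k-2}\ne F_k\}\big),
\]
so that $\delta_1=0$. We show that
\begin{equation}\label{eq:additive}
\delta_{k+1}\le\delta_k+C\epsilon_k .
\end{equation}
Consider the rectification of $\gamma_{2k-2}$ and a particle starting in $B$. Define $\Psi$ by Lemma~\ref{lem:shift} in the active rows of stage $k$, and put $\Psi=Z_0$ in the other rows. The new label is $T_{2k-2}(\Psi)$. By part 1 of that lemma, the probability that $\Psi\in B$ and $T_{2k-2}(\Psi)\ne F_k(\Psi)$ is at most $\delta_k$. We now check that
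\begin{equation}\label{eq:flip}
\Psi\in B\quad\text{and}\quad F_k(\Psi)=F_{k+1}(Z_0)
\end{equation}
outside an event of probability $C\epsilon_k$. This is immediate in inactive rows, where $r_{k+1}=1$.

In active rows, use parts 2 and 3 of Lemma~\ref{lem:shift}, Markov's inequality and $\tau\le\epsilon_k^2$. Outside an event of probability $C\epsilon_k$, the height of $\Psi$ lies in $[-R,R]$, and $\Phi(u_k\cdot p)$ increases by an amount within $\epsilon_kh_k$ of $h_k$. For small $h_k$, the horizontal displacement is then at most $Ch_k$. Since $|n_k-u_k|\le\epsilon_k$ and $h_k\le\epsilon_k$, the mean value theorem shows that $\Phi(n_k\cdot p)/h_k$ increases by an amount within $C\epsilon_k$ of $1$.

Hence $r_k$ changes sign unless $\Phi(n_k\cdot p)/h_k$ starts within $C\epsilon_k$ of an integer. That event has probability at most $C\epsilon_k$, because $\Phi(n_k\cdot p)$ is uniform on $[0,1]$. The condition $|p|\le R$ and the value of $r_1\cdots r_{k-1}$ are preserved unless $p$ starts within $Ch_k$ of a circle or of finitely many lines. These curves do not depend on $h_k$, so we choose $h_k$ to make this probability at most $\epsilon_k$. Outside these events, $\sigma_k(\Psi)=-\sigma_k(Z_0)=\sigma_{k+1}(Z_0)$. This proves~\eqref{eq:flip}. None of the bounds depends on which rows are active, so the later choice of $h_{k+1}$ does not affect them.

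Thus $T_{2k-1}$ differs from $F_{k+1}$ on a subset of $B$ of mass at most $\delta_k+C\epsilon_k$. The next step sorts each column over $|p|\le R$. Such a column is ground below $-R$ and sky above $R$, so sorting preserves the mass of each label between these heights. As $F_{k+1}$ is constant on the column, the error is unchanged. This proves~\eqref{eq:additive}.

\emph{Step 4: the limit.} Fix $\epsilon_0$ with $C\epsilon_0\le\eta$. Summing~\eqref{eq:additive} gives
\[
\mu_0(T_{2k-2}\ne F_k)\le2\eta\qquad\text{for all }k\ge1 .
\]
Also $\mu_0(F_k\ne F_{k+1})=\mu_0(r_{k+1}=-1)\ge\frac12-\eta$. Together these prove part 2.

With the earlier choices fixed, $\sigma_k$ tends weakly to zero in $L^2(\mu_0)$ as $h_k\to0$. Choose $h_k$ so that its inner products with the first $k$ elements of a fixed dense sequence are at most $1/k$ in absolute value. Then $\sigma_k\rightharpoonup0$ as $k\to\infty$. So the couplings induced by $F_k$ converge weakly to $\mu_0\otimes\nu$, where $\nu=\frac12(\delta_{\{0\}}+\delta_{\{e\}})$ is uniform on ground and sky.

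The limit $\gamma_\infty$ exists by Theorem~\ref{thm:conv}. Lower semicontinuity of total variation gives $\|\gamma_\infty-\mu_0\otimes\nu\|_{\rm TV}\le2\eta$. Hence $\|\mu_1-\nu\|_{\rm TV}\le2\eta$ and $\|\gamma_\infty-\mu_0\otimes\mu_1\|_{\rm TV}\le4\eta$. Finally, the two streams of $\mu_0\otimes\nu$ have overlap $\Phi(-s/2)$ at time $s$. By~\eqref{eq:overlap},
\[
V(\gamma_\infty)\ge\tfrac12\big(\Phi(-\tfrac12)-4\eta\big)>\tfrac1{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We first construct, for each $k$, a planar sequence with $\E|X_1|^2\le2$ and $V_k,S_k\ge c$. Take $R=1$ and a small absolute constant $\epsilon>0$.

For $k\ge1$, use the planar layout with delay $k-1$ and $\tau\le\epsilon^2$. Let $\chi$ be supported in $[-1,0]$ and equal to $1$ on $[-1+\epsilon,-\epsilon]$. Take $h\le\min(\epsilon,U^{-2})$ sufficiently small, and start in state $k-1$. Let
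\[
D=\{x\in[-1,1]:\lfloor\Phi(x)/h\rfloor\text{ is odd}\},
\]
which has Gaussian measure at least $1/4$. Fill the core $[-1,1]^2$ with ground over $D$ and with sky elsewhere.

By Lemma~\ref{lem:wait}, the core is unchanged in $\gamma_{k-1}$. By Lemma~\ref{lem:shift} and Markov's inequality, as in Step 3 above, the next step exchanges ground and sky in the lower half of the core, outside a set of mass $C\epsilon$. It leaves the upper half unchanged. Up to this error, the columns of $\gamma_k$ over $D$ are
\[
\text{ground on }(-\infty,-1)\cup(0,1),\qquad\text{sky on }(-1,0)\cup(1,\infty).
\]
For $k=0$, simply start from these columns over $D=[-1,1]$ and default columns elsewhere.

At time $s\le1$, ground and sky overlap at heights $(0,s)$ over $D$. By~\eqref{eq:overlap}, $V_k\ge\varphi(1)/16-C\epsilon$, which is a positive constant for small $\epsilon$.

For $S_k$, Markov's inequality gives a set $D'\subset D$ of Gaussian measure at least $1/5$ over which wrong labels carry at most $1/100$ of each column's mass. The rectification of $\gamma_k$ preserves quantiles in these columns. Consider particles over $D'$ whose quantile lies between $\Phi(-1)+\frac1{100}$ and $\Phi(-\frac12)$. They start below height $-\frac12$, and their new label is ground. At time $s=1$ they are at height at least $0$, because at most $\Phi(-1)+\frac1{100}$ of the column's mass remains below $0$. Hence, with probability at least $1/50$,
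\[
\big|Z_{1/2}-\tfrac12(Z_0+Z_1)\big|=\tfrac12|Y_1-Z_0-Z_1|\ge\tfrac14 .
\]
The Cauchy--Schwarz inequality gives $S_k\ge2\,\E|Z_{1/2}-\frac12(Z_0+Z_1)|^2\ge1/400$.

Now add a third coordinate, in which all labels vanish. Choose disjoint intervals $J_k$ of that coordinate with Gaussian measure $\alpha_k$. Use the $k$th planar labelling over $J_k$, and ground over the rest. By~\eqref{eq:streams} this coordinate is constant along particles, so the planes evolve independently. Their rectifications are unique by Lemmas~\ref{lem:sort} and~\ref{lem:unique}. The quantities $V_k$ and $S_k$ are the Gaussian averages of their planar values, so both are at least $c\,\alpha_k$. Finally, $\Cost_0\le2\,\E|X_0|^2+2\,\E|X_1|^2\le10$.
\end{proof}

\end{document}
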